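\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hel}{\mathrm{hel}}

\title{A Sharp Threshold for the Round Complexity of\\ Distributed Learning with the Smoothed Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed boosting learns separable data in $O(\log(1/\epsilon))$ rounds of communication. Mini-batch and accelerated methods tolerate arbitrary noise, but their round bounds are polynomial in the condition number. We determine whether polynomially many rounds are unavoidable for the $\gamma$-smoothed hinge loss when the learner may output any predictor. For $\gamma<1$, which includes the Support Vector Machine, polynomial communication forces $\tilde\Omega(d^{1/3})$ rounds in dimension $d$, even with four nodes. For $\gamma\ge1$, an efficient mini-batch method matches the best linear predictor on every data set in $\mathrm{polylog}(1/\epsilon)$ rounds.
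\end{abstract}

\section{Introduction}

Let $(v_1,y_1),\ldots,(v_n,y_n)$ be training examples with $v_i\in\reals^d$, $\|v_i\|\le1$ and $y_i\in\{\pm1\}$. For $\gamma\ge0$, the loss of a predictor $h:\reals^d\to\reals$ is
\[
P(h)=\frac1n\sum_{i=1}^n\ell_\gamma(y_ih(v_i)),\qquad
\ell_\gamma(p)=\begin{cases}0&p\ge1\\ 1-p-\gamma/2&p\le1-\gamma\\ (1-p)^2/(2\gamma)&\text{otherwise.}\end{cases}
\]
This is the smoothed hinge loss of \citet{SDCA}. For example, $\gamma=0$ gives the Support Vector Machine (SVM), and $\gamma\ell_\gamma$ tends to the squared hinge loss as $\gamma\to\infty$. We write $P(x)$ for the loss of $v\mapsto x^\top v$. Given $B\ge1$, we call $h$ $\epsilon$-accurate if
\[
P(h)\le\min_{\|x\|\le B}P(x)+\epsilon .
\]
The examples are split arbitrarily among $s$ nodes. In each \emph{round}, a coordinator that holds no data broadcasts a message and every node replies. At the end the coordinator outputs $h$.

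The usual approach adds a regularizer with $\lambda\approx\epsilon/B^2$ and runs an optimization method. Accelerated gradient descent (AGD) then takes $\tilde O(1/\sqrt{\lambda\gamma})$ rounds. The accelerated mini-batch dual method (ASDCA) of \citet{ASDCA} reaches the same bound at its largest mini-batch size. Cutting plane and interior point methods replace the condition number by a power of $d$.

Boosting is much faster. On separable data it needs $O(\log(1/\epsilon))$ rounds, whatever the dimension and the margin \citep{BBFM,DPSV}. It owes this speed to its nonlinear output. \citet{ASDCA} close their paper with this contrast, observing that the efficient protocols with logarithmic communication are confined to the realizable case. Since opening communication channels is expensive, one would like to know whether noise really costs polynomially many rounds.

We show that the answer changes abruptly at $\gamma=1$, the value used in the experiments of \citet{ASDCA}. For $\gamma<1$, the function $\ell_\gamma(p)+\ell_\gamma(-p)$ is constant near zero. Two nodes can then hold many examples with opposite labels that cancel in the objective. We use such examples to hide a long chain that every good predictor must discover. For $\gamma\ge1$ the same function is strongly convex on $[-1,1]$, and the following procedure converges linearly. Here $\Lambda=\lceil\log_2(1/\epsilon)\rceil$.

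\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{center}\textbf{\texttt{Procedure Filtered Mini-Batch Boosting}}\end{center}
\begin{tabbing}
....\=....\=....\=....\=\kill
\textbf{Initialize} $h=0$\\
\textbf{Iterate} for $O(\Lambda^5)$ phases:\+\\
Each node sends a vector, a matrix and a weighted mini-batch\\
The coordinator builds a convex function $\hat\Phi$ and a list of convex sets\\
\textbf{For} each set $\cC$ in parallel, repeat for $O(\Lambda^3)$ windows:\+\\
\textbf{For} $j=1,\ldots,\Lambda$:\+\\
Each node sends a mini-batch of examples harmed by all of $u_1,\ldots,u_{j-1}$\\
Add a constraint to $\cC$ that protects them, and set $u_j=\arg\min_{u\in\cC}\hat\Phi(u)$\-\\
Form a candidate that moves $h$ far only where $u_1,\ldots,u_\Lambda$ agree\-\\
Replace $h$ by the best candidate if this lowers the loss
\end{tabbing}
\end{minipage}}
\end{center}

Section~\ref{sec:main} states the two results. Section~\ref{sec:impl} specifies the procedure, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:related} discusses earlier work.

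\section{Main Results}\label{sec:main}

The lower bound places no restriction on local computation, on the form of the messages, on the length of the broadcasts, or on the output.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $\gamma\in[0,1)$, $d\ge2$ and integers $C\ge d^2$. Let $s=4$, $B=\sqrt d$, $\epsilon=C^{-8}$ and $n=4C^{18}$. Suppose that a randomized protocol has $R\ge1$ rounds, that the nodes send at most $C$ bits in total, and that on every input the output is $\epsilon$-accurate with probability at least $2/3$. Then
\[
R\ \ge\ c\,(1-\gamma)\,\frac{d^{1/3}}{\log^{4/3}C}\ .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\gamma\ge1$ and $\epsilon\le1/2$. On every input, Filtered Mini-Batch Boosting outputs an $\epsilon$-accurate predictor with probability at least $1-\epsilon$. It uses $O(\log^9(1/\epsilon))$ rounds, $\mathrm{poly}(s,d,\log(B/\epsilon))$ bits, and $\mathrm{poly}(n,s,d,\log(B/\epsilon))$ arithmetic operations. The same holds for the squared hinge loss.
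\end{theorem}

Table~\ref{tab} compares these bounds with known ones. The two theorems apply in a common regime. Take $s=4$, $B=\sqrt d$, $C=d^a$ and $\epsilon=C^{-8}$ for a large constant $a$. With $C$ bits, $\mathrm{polylog}(d)$ rounds suffice for $\gamma=1$, while $\tilde\Omega(d^{1/3})$ are necessary for $\gamma=0.99$. The two problems have almost the same condition number, so that number does not govern the round complexity of learning.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}\hline
Method & Setting & Output & Rounds\\ \hline
Distributed boosting & separable data & nonlinear & $O(\log(1/\epsilon))$\\
AGD, ASDCA & $\gamma>0$ & linear & $\tilde O(B/\sqrt{\gamma\epsilon})$\\
Cutting planes & $\gamma\ge0$ & linear & $\tilde O(d)$\\
Interior point & $\gamma=0$ & linear & $\tilde O(\sqrt d)$\\ \hline
Theorem~\ref{thm:lower} & fixed $\gamma<1$ & arbitrary & $\tilde\Omega(d^{1/3})$\\
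Theorem~\ref{thm:upper} & $\gamma\ge1$ & nonlinear & $\mathrm{polylog}(1/\epsilon)$\\ \hline
\end{tabular}
\caption{Comparison of Round Complexity}\label{tab}
\end{table}

Cutting planes use only $\mathrm{poly}(s,d,\log(B/\epsilon))$ bits, so the obstacle in Theorem~\ref{thm:lower} is interaction. The theorem also gives an exponential separation between the realizable and the agnostic round complexity of SVM.

\section{Parallel Implementation}\label{sec:impl}

Let $\gamma\ge1$. We work with $\ell=\gamma\ell_\gamma$, so that $-\ell'(p)=\min\{(1-p)_+,\gamma\}$. This only makes the task harder, and it allows $\gamma=\infty$. For a small absolute constant $c_1$, set
\[
\xi=c_1/\Lambda^2,\qquad K=100\Lambda\lceil2\Lambda/\xi\rceil,\qquad\theta=c_1/K .
\]
We may assume that $\epsilon$ is below an absolute constant. A phase starts with a predictor $h$ known to everyone, with $|h|\le1-\epsilon$. The steps below are run in parallel for every guess $\Delta\in\{\epsilon,2\epsilon,4\epsilon,\ldots\}\cap[0,1]$ of its sub-optimality.

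\paragraph{Local coordinates.}
At a point $v$, let $r=1-|h(v)|\in[\epsilon,1]$, let $\sigma\in\{\pm1\}$ be the sign of $h(v)$ (with $\sigma=1$ at zero), and let $a=\sigma\cdot(-v,h(v))\in\reals^{d+1}$. A vector $u\in\reals^{d+1}$ proposes the prediction $h(v)-\sigma z$, where $z=a^\top u$. Thus $u=0$ proposes $h$, and $u=(x,1)$ proposes $x^\top v$. With $w=\min\{2-r,\gamma\}\in[1,2]$, define
\[
\alpha(z)=\frac1w\int_0^z\min\{(2-r-t)_+,\gamma\}\,dt,\qquad
\beta(z)=\frac1r\int_0^z\min\{(r+t)_+,\gamma,2r\}\,dt .
\]
Let $\bar z$ be the clipping of $z$ to $[-r,2]$ and let $\Gamma(z)=(\alpha(\bar z)+\beta(\bar z))/2$. The function $\Gamma$ is nondecreasing and $2$-Lipschitz, with $\Gamma(0)=0$ and $\Gamma'(0)=1$.

Example $i$ is \emph{right} if $y_i=\sigma$ and \emph{wrong} otherwise. We attach three functions to it:
\[
\begin{array}{l|c|c|c}
&g_i(z)&\kappa_i(z)&S_i(z)\\ \hline
\text{right}&-r\beta(z)&\int_0^z(\min\{r+t,\gamma\}-2r)_+\,dt&\min\{z^2,r^2\}\\
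\text{wrong}&w\alpha(z)&0&\min\{z^2/r,|z|,1\}
\end{array}
\]
The proposal lowers the loss of example $i$ by exactly $g_i(z)-\kappa_i(z)$. The gain $g_i$ is concave. The harm $\kappa_i$ is convex, nonnegative and nondecreasing. We also set $\Phi_i=\chi_i-g_i$. Here $\chi_i=0$ for right examples. For wrong examples, $\chi_i(0)=\chi_i'(0)=0$ and
\[
\chi_i''(z)=\frac1\Lambda\left(\frac{1[0\le z\le1]}{r+z}-\ln(1+1/r)\,1[1-r\le z\le2-r]\right).
\]
For any family $F_i$, write $F(u)=\frac1n\sum_iF_i(a_i^\top u)$.

\paragraph{The first round.}
Let $U=4(d+1)\Delta$. Each node starts with the matrix $W'=0$ and scans its examples. For each one with $a_i\ne0$ it computes
\[
\rho_i^2=2U\,a_i^\top\Big(\frac U{4B^2}I+W'\Big)^{-1}a_i,\qquad
\tau_i=\frac{S_i(\rho_i)}{2Un},\qquad
W'\leftarrow W'+\frac{S_i(\rho_i)}{n\rho_i^2}a_ia_i^\top .
\]
Examples with $a_i=0$ contribute nothing and are skipped. If $\tau_i>1$, set $\omega_i=1$. Otherwise draw $\omega_i=\mathrm{Poisson}(m\tau_i)/(m\tau_i)$ independently, with $m$ given by Lemma~\ref{lem:sketch}. Define the estimates
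\[
\hat F(u)=\frac1n\sum_i\Big[\omega_iF_i(a_i^\top u)+(1-\omega_i)\,1[\rho_i\le r_i]\,F_i'(0)\,a_i^\top u\Big].
\]
The node sends $W'$ and its part of the linear term of $\hat g$. For each example with $\omega_i>0$, it also sends $a_i$, $r_i$, $\omega_i/n$ and whether the example is right. The coordinator now knows $\hat g$, $\hat S$ and $\hat\Phi$. Let $W$ be the sum of the matrices $W'$ and let
\[
\cT=\{u:\|u\|\le2B,\ u^\top Wu\le U\}.
\]
The coordinator opens $2d+3$ threads. The initial set $\cC$ of a thread is $\cT$ intersected with one of
\[
\{u:\hat g(u)\ge\Delta/2\},\qquad\{u:\pm(W^{1/2}u)_l\ge\sqrt\Delta\}\quad(1\le l\le d+1).
\]

\paragraph{Windows.}
Each thread runs $\lceil2\Lambda/\xi\rceil$ windows of $\Lambda$ rounds. At the start of a window all examples get weight $c_i=1$. In its $j$'th round, each node samples $m$ of its examples independently with probability proportional to $c_i$. It reports the convex function
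\[
u\mapsto\Big(\frac1n\sum_{i\text{ in the node}}c_i\Big)\cdot\frac1m\sum_{i\text{ sampled}}\frac{\kappa_i(a_i^\top u)}{c_i}.
\]
The sum $\hat\kappa$ of these functions is an unbiased estimate of $\kappa$. The coordinator adds to $\cC$ the convex constraint
\begin{equation}\label{eq:con}
\hat\kappa(u)\le K(\hat g(u)+3\xi\Delta)
\end{equation}
and broadcasts a minimizer $u_j$ of $\hat\Phi$ over $\cC$. The nodes set $c_i\leftarrow\max\{\epsilon,\min\{c_i,\kappa_i(a_i^\top u_j)\}\}$. Constraints are kept from one window to the next, and a thread stops if $\cC$ becomes empty.

At the end of a window, let $k$ maximize $V(u_k)$, where $V=\hat g+\hat S/16$. With $z_j=a^\top u_j$, the window's candidate is
\begin{equation}\label{eq:cand}
h(v)-\theta\sigma\,\Gamma(\zeta),\qquad\zeta=\min\big\{z_k,\ \max\{r,\ 4\min_jz_j\}\big\},
\end{equation}
clipped to $[-1+\epsilon,1-\epsilon]$. One more round evaluates $P$ at $h$ and at all candidates. A phase therefore takes $O(\Lambda^4)$ rounds.

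\section{Proof}\label{sec:proof}

The two proofs are independent, and the notation of each is local to it.

\subsection{The lower bound}

We may assume that $d$ is even and larger than an absolute constant. We use the following notation:
\[
M=C^2,\quad N=C^6,\quad Z=C^9,\quad D=\lceil7\log_2C\rceil,\quad
T=\Big\lfloor\Big(\frac d{640\ln C}\Big)^{1/3}\Big\rfloor,\quad k=R+2 .
\]
We may also assume $D\le\sqrt d$ and $k\le T$, since otherwise the theorem follows from $R\ge1$.

We begin with a communication game. A \emph{layer} consists of a permutation $\pi$ of $[N]$ and a pair of integers $(a_i,a'_i)$ for each $i\in[N]$. Consider the staircase
\[
(0,0),\ (1,0),\ (1,1),\ (2,1),\ \ldots,\ (M,M),
\]
which has $2M$ steps. In a \emph{null} layer, $\pi$ is uniform, and each pair is independently a uniform endpoint of a uniform step. Hence $a_i-a'_i\in\{0,1\}$. To \emph{plant} the layer at $(i,i')$, we condition on $\pi(i)=i'$ and set the $i$'th pair to $(M,0)$.

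There are $T$ layers. Nodes 1 and 2 form a team that holds the odd layers, and nodes 3 and 4 hold the even ones. Both members of a team get the permutations. The first also gets the numbers $a$, and the second gets the numbers $a'$.

Let $i_0=1$ and let $i_1,\ldots,i_T$ be independent and uniform in $[N]$. In the distribution $H_t$, layer $j$ is planted at $(i_{j-1},i_j)$ for $j\le t$ and is null for $j>t$. The layers are independent given these indices. The nodes also share an independent random variable $q$ and have private coins. They speak simultaneously in rounds and see all earlier messages. The transcript $\Pi$ takes at most $2^{2C}$ values.

The first lemma says that planting at an unknown place goes unnoticed, in any number of rounds. Its second step is the argument of \citet{BJKS}.

\begin{lemma}\label{lem:one}
Fix a layer. Let $(i,i')$ be uniform in $[N]^2$, and let $E$ contain $q$ and all other layers. Assume that $E$ is independent of $(i,i')$ and of the fixed layer. Then the laws of $(E,i,i',\Pi)$ when the layer is null and when it is planted at $(i,i')$ have total variation distance at most $\delta=8M\sqrt{2C/N}$.
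\end{lemma}
\begin{proof}
We measure information in bits and start from the null layer.

\textbf{Step 1:} We replace $i'$ by $\pi(i)$. \citet{CLL} prove that, for a uniform permutation and nonnegative functions $f_l$,
\[
\E\prod_lf_l(\pi(l))\le\prod_l\big(\E f_l(\pi(l))^2\big)^{1/2}.
\]
Given any law on permutations, take $f_l^2$ to be the density of its $l$'th marginal relative to uniform. The variational formula for relative entropy shows that the relative entropies of the marginals sum to at most twice that of the law. Hence
\[
\sum_lI(\pi(l);\Pi\mid E)\le2I(\pi;\Pi\mid E)\le4C .
\]
By Pinsker's inequality, the replacement costs at most $\sqrt{2C/N}$. Now $(i,i',\pi)$ has its planted law.

\textbf{Step 2:} We replace the $i$'th pair by $(M,0)$. Condition on $E,\pi,i$ and on the steps chosen at all other indices. Each step fixes one number of its pair, so the inputs of the two teammates are conditionally independent. The law $\Pi_{a,a'}$ of the transcript, given the $i$'th pair $(a,a')$, therefore has the form $p_a(\cdot)p'_{a'}(\cdot)$.

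Let $\hel(p,p')=(1-\sum\sqrt{pp'})^{1/2}$ be the Hellinger metric. Applying the AM--GM inequality to $p'_0$ and $p'_M$ gives
\[
\hel^2(\Pi_{0,0},\Pi_{M,0})+\hel^2(\Pi_{0,M},\Pi_{M,M})\le2\,\hel^2(\Pi_{0,0},\Pi_{M,M}).
\]
Let $L$ be the sum of the Hellinger distances across the $2M$ steps. Then $\Pi_{M,0}$ is within $(1+\sqrt2)L$ of the law at every point of the staircase.

Given $E,\pi$ and all steps, the $N$ choices of endpoints are independent bits. Their mutual informations with $\Pi$ sum to at most $2C$. The information about a uniform bit is at least the squared Hellinger distance between the two conditional laws \citep{BJKS}. Thus $\E L\le2M\sqrt{2C/N}$. Total variation is at most $\sqrt2\,\hel$, so this step costs at most $7M\sqrt{2C/N}$.
\end{proof}

Next, we show that the planted path is uncovered at a rate of one layer per round.

\begin{lemma}\label{lem:rounds}
Let $\omega=(q,i_0,\ldots,i_T)$ and let $\Pi_t$ be the first $t$ rounds of the transcript. For $t\le T$, the laws of $(\omega,\Pi_t)$ under $H_t$ and $H_T$ are within $0.01$ in total variation.
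\end{lemma}
\begin{proof}
Let $\delta_t$ be the distance between the laws of $(\omega,\Pi_t)$ under $H_t$ and $H_{t+1}$, padding the protocol with empty rounds if needed. Clearly $\delta_0=0$. We show that $\delta_t\le\delta_{t-1}+\delta$.

Given $\omega$, the teams are independent, so the probability of $\Pi_t$ is a product with one factor per team. For the team holding layer $t+1$, call the factor $p$ under $H_t$ and $p'$ under $H_{t+1}$. For the other team, call it $f$ under $H_{t-1}$ and $f'$ under $H_t$. Thus $H_{t-1},H_t,H_{t+1}$ correspond to $pf,pf',p'f'$.

Let $F=(1-p'/p)_+\in[0,1]$, with $F=0$ when $p=0$. Then $\delta_t=\E_{H_t}F$. The function $F$ depends only on $(\omega,\Pi_{t-1})$ and the round $t$ messages of the team holding layer $t+1$. Those messages have the same conditional law under $H_{t-1}$ and $H_t$. Therefore
\[
\delta_t\le\delta_{t-1}+\textstyle\E_{H_{t-1}}F .
\]
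The last term is the distance between $pf$ and $p'f$, that is, the effect of planting layer $t+1$ in $H_{t-1}$. In $H_{t-1}$ the pair $(i_t,i_{t+1})$ is independent of all inputs, so Lemma~\ref{lem:one} bounds this term by $\delta$.

Dropping later rounds cannot increase a distance. The distance in the lemma is thus at most $\sum_{t\le j<T}\delta_j\le T^2\delta\le12d^{-1/3}\le0.01$.
\end{proof}

We now replace each edge of the game by a cloud of examples. To a predictor that does not know where a cloud is, the cloud acts only through the predictor's linear part.

For $e\in\{\pm1\}^d$, let $\nu_{e,\rho}$ be the product distribution on $\{\pm1\}^d$ with mean $\rho e$. Bernstein's inequality states that $|p'(0)|\le2D\max_{|\rho|\le1/2}|p(\rho)|$ for polynomials of degree at most $D$. By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation norm at most $2D$, with $\int\rho^l\,d\mu=1[l=1]$ for $0\le l\le D$. The cloud is $\nu_e=\int\nu_{e,\rho}\,d\mu(\rho)$.

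For $h:\{\pm1\}^d\to\reals$, let $h_1(e)=\E_v[h(v)\,v^\top e]$, with $v$ uniform, be its linear part. Write $\nu_e(h)$ for the integral of $h$, and set
\[
F_h(e)=\nu_e(h)-h_1(e).
\]

\begin{lemma}\label{lem:cloud}
Let $\cH$ be a set of at most $2^C$ functions from $\{\pm1\}^d$ to $[-1,1]$. For independent uniform $e_1,\ldots,e_N\in\{\pm1\}^d$,
\[
\E\max_{h\in\cH}\sum_i|F_h(e_i)|\le M/T,\qquad\E\max_{h\in\cH}\sum_i|h_1(e_i)|\le3N .
\]
The second bound also holds if a fixed half of the coordinates of the $e_i$ is set to zero.
\end{lemma}
\begin{proof}
Averaging over $\nu_{e,\rho}$ multiplies the Fourier coefficients of degree $l$ by $\rho^l$. Hence $F_h$ has no terms of degree at most $D$, and Parseval's identity gives $\E|F_h(e_i)|\le2D2^{-D}\le1/N$. Also $\E|h_1(e_i)|\le1$, $|h_1(e_i)|\le\sqrt d$ and $|F_h(e_i)|\le3\sqrt d$.

If $0\le X\le b$, then $\E\exp(X/b)\le\exp(2\E X/b)$. Consider $2^C$ sums, each of $N$ independent such variables with means at most $m$. Bounding the maximum of the exponentials by their sum shows that the expected largest sum is at most $2Nm+bC$. Finally, $2+3\sqrt d\,C\le M/T$ and $2N+\sqrt d\,C\le3N$.
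\end{proof}

\paragraph{The data set.}
The shared variable $q$ consists of independent vectors $q_j(i)$ for $0\le j\le T$ and $i\in[N]$. For even $j$, the first $d/2$ coordinates are uniform signs and the rest are zero. For odd $j$, the halves are exchanged. Edge $i$ of layer $j$ gets the vector
\[
e_{j,i}=q_{j-1}(i)-q_j(\pi_j(i))\in\{\pm1\}^d .
\]
Let $b=\sum_{j,i}(a_{j,i}-a'_{j,i})e_{j,i}-Mq_0(i_0)$. The first member of each team forms the signed measure $\sum a_{j,i}\nu_{e_{j,i}}$ over its layers, and the second forms $-\sum a'_{j,i}\nu_{e_{j,i}}$. Node 1 also adds the measure with mass $-2^{-d}\,b^\top v$ at each $v$.

The absolute value of each node's measure is dominated by a mixture of distributions $\nu_{e_{j,i},\rho}$ with $|\rho|\le1/2$, of total weight at most $2DTNM+\|b\|_1\le Z$. A node with measure $\eta'$ draws $C^{18}$ independent examples. Each equals $(v/\sqrt d,\operatorname{sign}\eta'(v))$ with probability $|\eta'(v)|/Z$. With the remaining probability it is the zero vector with a uniform label.

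We suppress the scaling by $\sqrt d$ and view predictors as functions on the cube. Let $\eta$ be the sum of the four measures. Then $\frac1n\sum_ly_lh(v_l)$ has expectation $\eta(h)/(4Z)$ for each fixed $h$, and
\begin{equation}\label{eq:eta}
\eta(h)=M\,h_1(q_0(i_0))+\sum_{j,i}(a_{j,i}-a'_{j,i})F_h(e_{j,i}).
\end{equation}

\begin{lemma}\label{lem:comp}
Under $H_T$, with probability at least $0.99$,
\[
\min_{\|x\|\le B}P(x)\le\ell_\gamma(0)-\frac M{4Z}\cdot\frac{(1-\gamma)(T-1)}2+\epsilon .
\]
\end{lemma}
\begin{proof}
Let $x_0=\frac2d\sum_j(T-j)q_j(i_j)$. Given $q_j(i)$, the difference $x_0^\top q_j(i)-(T-j)1[i=i_j]$ is a weighted sum of independent signs with variance at most $2T^3/d$. By Hoeffding's inequality, with probability $1-o(1)$ all these differences are at most $1$ in absolute value. Assume that this holds.

Since the $\pi_j$ are permutations, an edge has either both endpoints on the planted path or neither. So $|x_0^\top e_{j,i}|\le3$ for all edges. Moreover, $\|x_0\|^2\le\frac2d\sum_{l\le T}l(l+1)\le4T^3/d\le1$. Under each $\nu_{e_{j,i},\rho}$ with $|\rho|\le1/2$, Hoeffding's inequality gives
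\[
\Pr[|x_0^\top v|>2]\le2e^{-d/(32T^3)}\le2C^{-20}.
\]
With probability $1-o(1)$, the predictor $h(v)=\frac{1-\gamma}2x_0^\top v$ is therefore bounded by $1-\gamma$ on all examples. Its loss is then exactly $\ell_\gamma(0)-\frac1n\sum_ly_lh(v_l)$.

As $h$ is linear, $F_h=0$, and \eqref{eq:eta} gives $\eta(h)\ge M(1-\gamma)(T-1)/2$. Since $|h|\le\sqrt d$, the sample average is within $\epsilon$ of its mean with probability $1-o(1)$. After undoing the scaling, the norm of this predictor is at most $\sqrt d$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lower}}]
Fix the coordinator's coins so that the protocol succeeds with probability at least $2/3$ under $H_T$. Clip its output to $[-1,1]$, which cannot increase the loss. The output $h$ then lies in a set $\cH$ of at most $2^C$ functions, and this set does not depend on $q$.

The players of the game can simulate the protocol. In a preliminary round each announces its part of the sum defining $b$. The entries are integers of magnitude at most $C^9$, so this takes at most $8dD\le C$ bits. The players then draw their examples and run the protocol. The simulation has $k-1$ rounds and at most $2^{2C}$ transcripts.

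Let $e_j=q_{j-1}(i_{j-1})-q_j(i_j)$. Substituting $q_0(i_0)=\sum_{j\le k}e_j+q_k(i_k)$ in \eqref{eq:eta}, and using $|\nu_e(h)|\le2D$, we get under $H_T$
\[
\eta(h)\le M(2Dk+X)+Y,
\]
where
\[
X=|h_1(q_k(i_k))|+\sum_{j>k}|F_h(e_j)|,\qquad Y=\sum_j\max_{h'\in\cH}\sum_i|F_{h'}(e_{j,i})| .
\]
Within one layer, the edge vectors are independent and uniform. Lemma~\ref{lem:cloud} gives $\E Y\le M$.

Under $H_{k-1}$, the indices $i_k,\ldots,i_T$ are uniform and independent of $(q,h)$. The first term of $X$ then has expectation at most $3$. For each other term, condition on $i_j-i_{j-1}$ modulo $N$. This makes $e_j$ a uniformly chosen edge of a fixed perfect matching, so the term has expectation at most $M/(TN)$. Hence $\E X\le4$ under $H_{k-1}$.

By Markov's inequality and Lemma~\ref{lem:rounds}, with probability at least $0.97$ under $H_T$ we have $\eta(h)\le M(2Dk+500)$. Moreover, $\ell_\gamma(p)\ge\ell_\gamma(0)-p$. By Hoeffding's inequality and a union bound over $\cH$, with probability at least $0.99$,
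\[
P(h)\ge\ell_\gamma(0)-\eta(h)/(4Z)-\epsilon .
\]
With positive probability these events hold together with Lemma~\ref{lem:comp} and the protocol succeeds. Since $M/(4Z)\ge\epsilon$, we conclude that
\[
2D(R+2)+503\ge(1-\gamma)(T-1)/2 .
\]
As $R\ge1$, this proves the theorem.
\end{proof}

\subsection{The upper bound}

We return to the notation of Section~\ref{sec:impl}, and add two families that appear only in the analysis:
\[
\begin{array}{l|c|c}
&J_i(z)&D_i(z,z')\\ \hline
\text{right}&-r\,\Gamma(\min\{z,r/\theta\})&0\\
\text{wrong}&w\,\Gamma(z)&(\min\{z,2\}-\max\{r,4z'\})_+
\end{array}
\]
The function $J_i$ is the first-order gain of the nonlinear move, and $D_i$ measures the disagreement between two proposals. The average $D(u,u')$ and its estimate $\hat D(u,u')$ are defined as before, with no linear term. Constants in $O(\cdot)$ in Lemma~\ref{lem:phase} do not depend on $c_1$.

We first collect the facts about a single example.

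\begin{lemma}\label{lem:point}
For every example $i$, the following hold.
\begin{enumerate}
\item $J_i\ge g_i+S_i/16$.
\item $|\chi_i|\le2S_i$, the function $\Phi_i$ is convex, and
\[
D_i(z,z')\le128\Lambda\Big[\tfrac12\Phi_i(z)+\tfrac12\Phi_i(z')-\Phi_i\big(\tfrac{z+z'}2\big)\Big].
\]
\item Let $\kappa_i^*=\min\{1,\min_j\kappa_i(z_j)\}$. The candidate \eqref{eq:cand} lowers the loss of example $i$ by at least
\[
\theta\Big[J_i(z_k)-4\sum_jD_i(z_k,z_j)-1024\,\theta\,(S_i(z_k)+\kappa_i^*)\Big]-\epsilon^2/2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Part 1:} The function $\beta-\alpha$ is convex and vanishes at zero together with its derivative. We claim that $(\beta-\alpha)''\ge1/(4r)$ almost everywhere on $(-r,r)$. If $z<\gamma-r$, then $\beta''=1/r$. If $\gamma-r<z<r$, then $\gamma\ge1$ gives $r>1/2$ and $0<2-r-z<\gamma$, so $-\alpha''=1/w\ge1/(4r)$. It follows that
\[
\beta(z)-\alpha(z)\ge\tfrac18\min\{z^2/r,|z|\}.
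\]
This proves Part 1 on $[-r,2]$. Outside that interval $J_i$ is constant. For right examples, $S_i$ is constant there too, and $g_i$ does not increase as $z$ moves away. For wrong examples, all three functions are constant on $z\ge2$. On $z\le-r$ we have $g_i'\ge1$ and $|S_i'|\le1$, so the inequality persists.

\textbf{Part 2:} Only wrong examples need an argument. Since $\ln(1+1/r)\le\Lambda$, we have $|\chi_i''|\le1/r$, $|\chi_i'|\le1$, and $\chi_i'=0$ outside $[0,2]$. Hence $|\chi_i|\le2S_i$. Since $-g_i''=1$ on $(1-r,2-r)$,
\[
\Phi_i''(t)\ge\frac{1[0\le t\le1]}{\Lambda(r+t)}\ge0 .
\]
Suppose that $D_i(z,z')>0$. Then $\bar z>r$ and $z'<\bar z/4$. The bracket in Part 2 equals $\frac12\int_{z'}^z\min\{t-z',z-t\}\Phi_i''(t)\,dt$. This is at least
\[
\frac12\int_{\bar z/4}^{\bar z/2}\frac{t-\bar z/4}{2\Lambda\bar z}\,dt=\frac{\bar z}{128\Lambda}\ge\frac{D_i(z,z')}{128\Lambda}.
\]

\textbf{Part 3:} The final clipping costs at most $\epsilon^2/2$. Since $\ell''\le1$ and $|\Gamma(\zeta)|\le2|\bar\zeta|$, the second-order cost of the move is at most $2\theta^2\bar\zeta^2$. For a wrong example, the first-order gain divided by $\theta$ is
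\[
w\Gamma(\zeta)\ge J_i(z_k)-4(\bar z_k-\bar\zeta)\ge J_i(z_k)-4\max_jD_i(z_k,z_j).
\]
For a right example it is $-r\Gamma(\zeta)\ge J_i(z_k)-2\theta\bar\zeta^2$. Indeed, if $\bar\zeta\le r/\theta$ this follows from the monotonicity of $\Gamma$. Otherwise $J_i(z_k)\le0$ and $r\Gamma(\zeta)\le2\theta\bar\zeta^2$.

It remains to show that $\bar\zeta^2\le256(S_i(z_k)+\kappa_i^*)$. For a wrong example, $\bar\zeta^2\le\bar z_k^2\le4S_i(z_k)$. For a right example with $\bar\zeta\le16r$, we have $\bar\zeta^2\le256S_i(z_k)$. If $\bar\zeta>16r$, then every $z_j$ is at least $t=\bar\zeta/4\in(4r,1/2]$. Hence $\kappa_i^*\ge\kappa_i(t)=(t-r)^2/2\ge\bar\zeta^2/64$.
\end{proof}

The next lemma shows that the first mini-batch is accurate to a small fraction of $\Delta$, although its size depends on $\Delta$ only logarithmically.

\begin{lemma}\label{lem:sketch}
For all $u\in\cT$ we have $u^\top Wu\le S(u)$. For a sufficiently large $m=\mathrm{poly}(s,d,\log(B/\epsilon))$, the following hold with probability at least $0.99$: the first mini-batch has size $\mathrm{poly}(s,d,\log(B/\epsilon))$, and $\hat J,\hat S,\hat D$ are within $\xi\Delta$ of $J,S,D$ for all arguments in $\cT$.
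\end{lemma}
\begin{proof}
For $u\in\cT$, the Cauchy--Schwarz inequality gives $|a_i^\top u|\le\rho_i$. Since $S_i(z)/z^2$ is nonincreasing in $|z|$, the first claim follows.

Example $i$ multiplies $\det(\frac U{4B^2}I+W')$ by $1+\tau_i$, and the trace of $W'$ never exceeds $2/\epsilon$. Summing over the nodes,
\[
\tau:=\sum_i\min\{\tau_i,1\}\le2s(d+1)\ln(1+8B^2/\epsilon^2).
\]
By Markov's inequality, with probability at least $0.998$ the mini-batch has at most $1000m\tau$ examples and $\frac1n\sum_i\omega_i\le1000$.

For $|z|\le\rho_i$, each of
\[
|J_i(z)-1[\rho_i\le r_i]J_i'(0)z|,\qquad S_i(z),\qquad D_i(z,z')
\]
is at most $8S_i(\rho_i)/\theta$. For the first quantity, use $|\Gamma''|\le1/r$ on $(-r,r)$ when $\rho_i\le r_i$, and $|\Gamma(z)|\le2|\bar z|$ otherwise. For the last, use $D_i(z,z')\le2S_i(z)$.

At fixed arguments, each estimation error is therefore a centered Poisson sum, with total rate at most $m\tau$ and jumps of size at most $16U/(\theta m)$. By Bernstein's inequality, its magnitude exceeds $\xi\Delta/2$ with probability at most
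\[
2\exp\Big(-\Omega\Big(\frac{m\xi^2\theta^2}{d^2(1+\tau)}\Big)\Big).
\]
All summands are $O(1)$-Lipschitz. A union bound over a net of $\cT\times\cT$ of size $\exp(O(d\log(B/\epsilon)))$ completes the proof.
\end{proof}

We now show that a phase makes progress.

\begin{lemma}\label{lem:phase}
Suppose that $P(h)-P(x^*)\ge\Delta$ for some $\|x^*\|\le B$. With probability at least $1/25$, some candidate has loss at most $P(h)-\theta\Delta/160$.
\end{lemma}
\begin{proof}
We work on the event of Lemma~\ref{lem:sketch}.

\textbf{Step 1:} Some thread never stops. Let $u^\circ=t(x^*,1)$, where $t\le1$ is the largest value with $u^{\circ\top}Wu^\circ\le U/2$. The function $g-\kappa$ is concave and vanishes at zero, so $g(u^\circ)-\kappa(u^\circ)\ge t\Delta$.

\citet{Feige} proved that a sum of independent nonnegative variables, each of mean at most $b$, is less than its mean plus $b$ with probability at least $1/13$. The variable $(\hat J-\hat g)(u^\circ)$ is a constant plus a nonnegative Poisson sum. Such a sum splits into independent parts with arbitrarily small means. So with probability at least $1/13$ the variable exceeds its mean by at most $\xi\Delta$, and then
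\[
\hat g(u^\circ)\ge g(u^\circ)-2\xi\Delta\ge\kappa(u^\circ)+(t-2\xi)\Delta .
\]
If $t=1$, then $\hat g(u^\circ)\ge3\Delta/4$. Otherwise some coordinate of $W^{1/2}u^\circ$ has magnitude at least $\sqrt{2\Delta}$. In both cases $u^\circ$ lies in the initial set of a thread, which we now fix. It runs for $K/100$ rounds. By Markov's inequality, with probability at least $0.99$ we have $\hat\kappa(u^\circ)\le K\kappa(u^\circ)$ in all of them. Then $u^\circ$ satisfies every constraint \eqref{eq:con}.

\textbf{Step 2:} Every iterate $u$ has a large first-order gain. Constraint \eqref{eq:con} implies $\hat g(u)\ge-3\xi\Delta$. By the choice of initial sets, either $\hat g(u)\ge\Delta/2$ or $S(u)\ge u^\top Wu\ge\Delta$. In both cases $V(u)\ge\Delta/20$. Lemma~\ref{lem:point} gives $\hat J\ge V$ and $|\hat\chi|\le2\hat S$. Since $J\le8$, we obtain
\begin{equation}\label{eq:V}
\Delta/20\le V(u)\le9,\qquad J(u)\ge V(u)/2,\qquad|\hat g(u)|+S(u)+|\hat\Phi(u)|=O(V(u)).
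\end{equation}

\textbf{Step 3:} Little harm is common to all iterates of a window. The functions $u\mapsto\min\{1,\kappa_i(a_i^\top u)/c_i\}$ take values in $[0,1]$ and are $O(1/\epsilon)$-Lipschitz. Apply Hoeffding's inequality on a net at each node. For $m$ as in Lemma~\ref{lem:sketch}, with probability at least $0.99$, every round of the thread satisfies
\[
\frac1n\sum_i\min\{c_i,\kappa_i(a_i^\top u)\}\le\hat\kappa(u)+\frac1{2n}\sum_ic_i\qquad\text{for all }u\in\cT .
\]
Fix a window and write $V^*=V(u_k)=\max_jV(u_j)$. By \eqref{eq:con} and \eqref{eq:V}, a round takes the average weight from $\bar c$ to at most $\bar c/2+\epsilon+O(KV^*)$. After $\Lambda$ rounds,
\[
\frac1n\sum_i\kappa_i^*\le3\epsilon+O(KV^*)=O(KV^*).
\]

\textbf{Step 4:} In some window the iterates agree. The set $\cC$ only shrinks, so the minimum of $\hat\Phi$ only grows. By \eqref{eq:V}, the quantity $\operatorname{arsinh}(\hat\Phi/\Delta)$ at the iterates stays in an interval of length $2\Lambda$. Hence there is a window in which it grows by at most $\xi$. In that window,
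\[
\hat\Phi(u_\Lambda)-\hat\Phi(u_1)\le\xi\big(\Delta+\max_j|\hat\Phi(u_j)|\big)=O(\xi V^*).
\]
Each midpoint $(u_k+u_j)/2$ lies in the convex set over which $u_1$ minimizes $\hat\Phi$. Therefore
\begin{equation}\label{eq:mid}
\tfrac12\hat\Phi(u_k)+\tfrac12\hat\Phi(u_j)-\hat\Phi\big(\tfrac{u_k+u_j}2\big)=O(\xi V^*).
\end{equation}
The linear term of $\hat\Phi$ cancels here. Part 2 of Lemma~\ref{lem:point} thus gives $\hat D(u_k,u_j)=O(\Lambda\xi V^*)$. By Lemma~\ref{lem:sketch}, the same bound holds for $D(u_k,u_j)$.

\textbf{Step 5:} We average Part 3 of Lemma~\ref{lem:point} over the examples. For small enough $c_1$, and then small enough $\epsilon$, the candidate of this window lowers the loss by at least
\[
\theta V^*\Big[\frac12-O(\Lambda^2\xi)-O(\theta K)\Big]-\frac{\epsilon^2}2\ \ge\ \frac{\theta\Delta}{80}-\frac{\epsilon^2}2\ \ge\ \frac{\theta\Delta}{160}.
\]
All the events used hold together with probability at least $1/13-0.03>1/25$.
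\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:upper}}]
The initial sub-optimality is at most $1/2$, and it never increases. While it exceeds $\epsilon$, some guess $\Delta$ lies between half of it and all of it. By Lemma~\ref{lem:phase}, a phase then multiplies it by at most $1-\theta/320$ with probability at least $1/25$. By a Chernoff bound, $O(\Lambda/\theta)=O(\Lambda^5)$ phases suffice with probability $1-\epsilon$. This gives $O(\Lambda^9)$ rounds. We abandon any guess whose first mini-batch exceeds the size bound of Lemma~\ref{lem:sketch}, so $\mathrm{poly}(s,d,\log(B/\epsilon))$ numbers are sent.

It remains to pass to finite precision. On the events above, the coordinator's functions are Lipschitz in $u$ and in the transmitted numbers, with constants $\mathrm{poly}(s,d,B,1/\epsilon)$. The only exception is $W\mapsto W^{1/2}$, which is H\"older continuous. The point $u^\circ$ satisfies every constraint with inverse polynomial slack. We may therefore round all messages to $O(\log(sdB/\epsilon))$ bits and tighten each constraint by half of that slack. The resulting sets are convex and nested, lie inside the exact ones, and contain a ball of inverse polynomial radius around $u^\circ$. The ellipsoid method minimizes over them in polynomial time. The errors can be made to add at most $\xi\Delta$ to \eqref{eq:mid} and $\epsilon^3$ to each reported loss, which affects only the constants.
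\end{proof}

\section{Discussion and Related Work}\label{sec:related}

For the smoothed hinge losses, the speed of distributed boosting survives arbitrary noise, up to polylogarithmic factors, exactly when $\gamma\ge1$. We have not determined the exponent below the threshold. For SVM it lies between $1/3$ and the $1/2$ of interior point methods \citep{LS}, whose distributed implementation is studied by \citet{Ghadiri}. Our hard instances have a good linear predictor that is bounded on all examples. Matching its advantage within a constant factor is an $\ell_\infty$ regression problem, which takes $\tilde O(d^{1/3})$ least squares solves \citep{JLS}. A larger lower bound would thus seem to need a different kind of instance. We have not optimized the polynomials in Theorem~\ref{thm:upper}.

Earlier lower bounds on rounds concern linear outputs, restricted methods, or a single round. \citet{AS} prove multi-round bounds under a structural assumption on the iterates. \citet{AKZ} treat exact linear programming. \citet{DF} show that one round does not suffice under local privacy or per-example communication limits. For the zero-one loss, exact agnostic learning can already require communication polynomial in $1/\epsilon$ \citep{KLMY}, while logarithmic communication is possible if one loses a constant factor in the error \citep{CBC}. A different benefit of nonlinear outputs, for the regret of logistic regression, was found by \citet{Foster}.

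The proof of Theorem~\ref{thm:lower} builds on pointer chasing \citep{NW}, on the gap-$\ell_\infty$ bound of \citet{BJKS}, and on chains of nearly orthogonal vectors \citep{Nem}. It also uses moment matching, as in statistical query lower bounds \citep{DKS,DF}. The new step is to match every low-degree moment of the clouds except the first, and to let the first moments telescope along a path that no node can see.

The procedure borrows control variates \citep{JZ}, online leverage scores \citep{CMP}, loss-dependent sampling weights \citep{JLLS}, and the filtering idea of boosting \citep{Schapire}. Filtering alone fails under noise, because successive solutions may gain on different examples. The potential $\Phi$ is what forces them to agree.

\end{document}
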